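# ONE ADDITIONAL BROWNIAN MOTION SYNCHRONIZES EVERY SMOOTH ERGODIC ELLIPTIC DIFFUSION ON $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The law of a diffusion depends on its noise coefficient $\sigma$ only through $a=\sigma\sigma^*$. Consider a smooth elliptic system on $\mathbb R^d$ which does not explode and has an invariant probability measure. We prove that $\sigma$ can be replaced by a smooth square root of $a$ with one more column, so that any two solutions driven by the same noise almost surely approach each other exponentially fast. Thus $d+1$ Brownian motions always suffice. An example in the plane shows that $d$ may not.

Suppose moreover that $\sigma$ and the derivatives of the coefficients are bounded, that $a$ is uniformly elliptic and that the drift points linearly inwards at infinity. Then the new root is explicit, and the diameter of the image of any compact set decays exponentially in $L^q$, for any prescribed $q<1$. For small steps, the same holds for the Euler, Milshtein and truncated second-order schemes of the new system, with Gaussian or discrete increments. These schemes are therefore uniquely ergodic. When the increments take finitely many values, any normal sequence can replace the random numbers.

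**Résumé**

Toute diffusion elliptique ergodique sur $\mathbb R^d$, à coefficients réguliers, peut être engendrée par $d+1$ mouvements browniens de façon que ses trajectoires se synchronisent. Sous des hypothèses de croissance, d'ellipticité uniforme et de rappel, nous en déduisons l'ergodicité de schémas du système ainsi modifié, à petit pas, même pour des accroissements discrets.

## 1 Introduction

Let $W$ be an $r$-dimensional Wiener process, and let $X_t(x)\in\mathbb R^d$ solve

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x. \tag{1}$$

Talay [15] computes integrals with respect to the invariant law $\mu$ of (1) by averaging along one path of a discretization scheme. He shows that second-order schemes have an error $O(h^2)$. Two difficulties remain in his paper. The scheme has to be ergodic, and this is established only for Gaussian increments. Also, the number of steps depends on a variance which is hard to estimate.

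Both difficulties are much reduced if the system forgets its initial condition path by path, that is, if $X_t(x)-X_t(y)\to0$. Many elliptic systems do not have this property. However, it is a property of $\sigma$, whereas $\mu$ depends only on $b$ and $a=\sigma\sigma^*$. The test system of [15, Section 4.1] illustrates this freedom: it is an Ornstein–Uhlenbeck process whose noise is rotated through the angle $x^1+x^2$. We ask whether the freedom can always be used to make the paths converge.

Earlier work falls into three groups.

- *The root is given.* Criteria for synchronization are proved by Flandoli, Gess and Scheutzow [7] and, with numerical applications, by Lemaire, Pagès and Panloup [11]. They require some stability of the system, such as a negative Lyapunov exponent.
- *The system or the coupling is changed.* Stabilization by noise (Has'minskii [10], Arnold, Crauel and Wihstutz [1]) changes the generator. Reflection couplings (Eberle [5]) keep it, but they are built for one pair of paths and do not define a flow.
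- *The root varies.* Baxendale [2] exhibited Brownian flows with different Lyapunov exponents, using trigonometric vector fields on the torus. The geometry of redundant noise is developed in [6]. Recently Gess, Gvalani and Hu [8] asked whether a given diffusion matrix has a synchronizing root, and treated a sampler for which one root synchronizes and another does not.

We answer this question for all smooth ergodic elliptic diffusions on $\mathbb R^d$, with no growth, convexity or reversibility assumption. The result is a counterpart for diffusions of the road coloring theorem [16], with the difference that one additional noise may be needed.

The additional noise acts through a vector field of small amplitude $\varepsilon$ and high frequency $k$. Its derivative, of size $\varepsilon k$, multiplies each coordinate of a tangent vector by an exponential martingale, which tends to $0$. This is the classical stabilizing effect of Itô noise. The correction which restores $a$ is quadratic in the field, so its derivative has size $\varepsilon^2k$ and cannot undo that effect.

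The plan is the following.

Section 2 defines the modified system and the schemes, and describes an obstruction in the plane.

Section 3 states the Theorems.

Section 4 applies them to the computation of the invariant law.

Sections 5, 6 and 7 prove them.

## 2 Square Roots and Discretization Methods

### 2.1 Notations and definitions

- $L=b^i\partial_i+\frac12a^i_j\partial_{ij}$ is the generator of (1). A *root* is a smooth matrix field $\tilde\sigma$ with $\tilde\sigma\tilde\sigma^*=a$. The law of each process $X(x)$ is the same for all roots.
- The system is *ergodic elliptic* if $b,\sigma$ are $\mathcal C^\infty$, $a(x)$ is positive definite for every $x$, the solutions do not explode, and there is an invariant probability measure $\mu$. The ergodic theorem then holds from every starting point [10].
- For a compact set $A$, we put $|A|=\max_{x\in A}|x|$. The norm of $L^n(P)$ is written $\|\cdot\|_n$.
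- $\mathcal C_p^\infty$ is the space of smooth functions whose derivatives of all orders grow at most polynomially.
- $\chi$ is a fixed smooth odd function with $\chi'>0$ on $[0,1]$ and $\chi(s)=2+\sin s$ for $s\ge1$. Thus

$$s\chi(s)>0\ \ (s\ne0),\qquad \chi'(s)=\cos s\ \ (|s|\ge1),\qquad \inf(\chi'^2+\chi''^2)>0. \tag{2}$$

### 2.2 The modified system

Let $w$ be a smooth vector field such that $z=\sigma^*a^{-1}w$ satisfies $|z|\le\frac12$. Define

$$\hat\sigma=\sigma\,(I-zz^*)^{1/2}=\sigma-\frac{w\,z^*}{1+\sqrt{1-|z|^2}},\qquad \sigma^w=(\hat\sigma,\ w).$$

Since $\sigma z=w$, we have $\hat\sigma\hat\sigma^*=a-ww^*$. So $\sigma^w$ is a root with $r+1$ columns. The *modified system* is

$$dX_t=b(X_t)\,dt+\hat\sigma(X_t)\,dW_t+w(X_t)\,dW^{r+1}_t. \tag{3}$$

**Lemma 2.1** *Suppose that (3) does not explode and that $x\cdot w(x)<0$ for $x\neq0$. Let $A$ be a finite set and $\eta>0$. For all small enough $t>0$, we have $P(|X_t(A)|<\eta)>0$. If the derivatives of $b$ and $\sigma^w$ are bounded, this holds for every compact set $A$.*

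**Proof.** The flow of $w$ sends $A$ into the ball of radius $\eta/2$ in some time $S$. Add the drift $S/t$ to $W^{r+1}$ on $[0,t]$; this replaces Wiener measure by an equivalent measure. After rescaling $[0,t]$ to $[0,S]$, the equation becomes $\dot x=w(x)$, perturbed by coefficients carrying the factors $t/S$ and $\sqrt{t/S}$. As $t\to0$, its solutions converge in probability to those of $\dot x=w(x)$. With bounded derivatives, the moments of the derivative of the flow stay bounded, and the Sobolev imbedding makes the convergence uniform on $A$. $\square$

### 2.3 Admissible schemes

A scheme for (3) is a recursion $\overline X_{p+1}=F_{p+1}(\overline X_p)$, $\overline X_0(x)=x$, where the $F_p$ are independent copies of a random map $F$ depending on the step $h$. We call it *admissible* if

$$F(x)=x+h\,b(x)+\sqrt h\,\sigma^w(x)\,U+h\,R(x),$$

where:

- $U\in\mathbb R^{r+1}$ is centred, with identity covariance;
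- $R$ is a random $\mathcal C^3$ map, and $|U|+\sum_{i\le3}\sup_x|D^iR(x)|$ has moments of all orders, bounded uniformly in $h$;
- $\sup_x\big(|ER(x)|+|E\,DR(x)|\big)=O(\sqrt h)$.

The law of $U$ may be discrete.

Suppose that $\sigma^w$ and the derivatives of $b,\sigma^w$ are bounded. The Euler scheme and the Milshtein scheme [15, (8)] are then admissible, provided their increments have moments of all orders. So is the second-order scheme [15, (9)] after the following truncation. In its terms of order $h^{3/2}$ and $h^2$, replace the undifferentiated factor $b(x)$ by $b(x)\zeta(\sqrt h\,x)$, where $\zeta$ is smooth, compactly supported and equal to $1$ on the unit ball.

This changes $F(x)$ only where $1\le h^3|x|^6$. Hence it preserves the second-order expansion [15, Section 7.2]: for $g\in\mathcal C_p^\infty$ and some $n$,

$$Eg(F(x))=g(x)+hLg(x)+\tfrac12h^2L^2g(x)+O\big(h^3(1+|x|^n)\big). \tag{4}$$

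### 2.4 An obstruction in the plane

Let $\ell(x)$ be the smallest eigenvalue of the symmetric part of $Db(x)$.

**Proposition 2.2** *Consider an ergodic elliptic system on $\mathbb R^2$ with $a(x)=\rho(x)I$, and with $Db$ bounded and uniformly continuous. Suppose that $\int\ell\,d\mu>0$. Then, for every $2\times2$ root and all $x\ne y$,*

$$P\big(X_t(x)-X_t(y)\to0\big)=0.$$

**Proof.** The root is $\sqrt\rho$ times an orthogonal matrix of constant determinant. After changing the sign of one Brownian motion if necessary, it acts as multiplication by a complex number. So does the difference of its values at two points. The martingale part of $v_t=X_t(y)-X_t(x)$ is therefore conformal. Since $v_t$ never vanishes and $\log|\cdot|$ is harmonic,

$$\log|v_t|=\log|v_0|+M_t+\int_0^t\frac{v_s\cdot\big(b(X_s(y))-b(X_s(x))\big)}{|v_s|^2}\,ds,$$

with $M$ a continuous local martingale. On the event $\{v_t\to0\}$, the integrand is at least $\ell(X_s(x))-o(1)$. By the ergodic theorem the integral tends to $+\infty$, and so $M_t\to-\infty$. For a continuous local martingale this has probability $0$. $\square$

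## 3 Main Results

### 3.1 Hypotheses

The first Theorem only needs an ergodic elliptic system. For the quantitative results we use the hypotheses of [15].

**(H1)** $b$ and $\sigma$ are smooth, their derivatives of all positive orders are bounded, and $\sigma$ is bounded.

**(H2)** $a(x)\ge\alpha I$ for some $\alpha>0$.

**(H3)** $x\cdot b(x)\le-\beta|x|^2$ outside a compact set, for some $\beta>0$.

Hypothesis (H3) concerns one point at a time. It does not say that the drift brings two points together, even at infinity.

### 3.2 Statement of the Theorems

**Theorem 3.1** *Let (1) be an ergodic elliptic system and let $K>0$. There is a smooth vector field $w$ such that the solutions of (3) satisfy, for all $x,y\in\mathbb R^d$,*

$$\limsup_{t\to\infty}\frac1t\log|X_t(x)-X_t(y)|\le-K\quad a.s. \tag{5}$$

*In particular, starting from $\sigma=a^{1/2}$, one obtains a root with $d+1$ columns which satisfies (5).*

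Under (H1)–(H3) the field is explicit and the convergence is uniform on compact sets. It also survives discretization.

**Theorem 3.2** *Assume (H1), (H2), (H3), and let $0<q<1$. There is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $k\ge\varepsilon^{-2}$ and*

$$w^j(x)=-\varepsilon\,\chi(kx^j),\qquad j=1,\dots,d. \tag{6}$$

*Then (3) satisfies (H1)–(H3). For every admissible scheme there are $h_0,C,\gamma>0$ such that, for $h\le h_0$, all $p$ and all compact sets $A$,*

$$E\big(\operatorname{diam}\overline X_p(A)\big)^q\le C\,e^{-\gamma ph}\,(1+|A|)\,(\operatorname{diam}A)^q. \tag{7}$$

*The flow of (3) satisfies the same inequality, with $t$ in place of $ph$.*

The additional noise cannot be omitted in general, and $q$ cannot exceed $1$.

**Theorem 3.3**

1. *There is a system on $\mathbb R^2$ satisfying (H1)–(H3) such that, for every $2\times2$ root and all $x\neq y$, $P(X_t(x)-X_t(y)\to0)=0$.*
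2. *For every $q>1$, there is a system on $\mathbb R$ satisfying (H1)–(H3) such that (7) fails for the flow of every root satisfying (H1), whatever its number of columns.*

For contraction in $L^q$, $q>1$, when the root is given, see [13].

## 4 Computation of the Invariant Law

In this Section the assumptions are those of Theorem 3.2, the scheme is an admissible scheme for the modified system (3), and $h\le h_0$.

Iterating Lemma 6.2(b) below gives $\sup_p\|\overline X_p(x)\|_n\le C_n(1+|x|)$. Together with (7) and the Cauchy–Schwarz inequality, this yields, for $n\ge1$,

$$E|\overline X_p(x)-\overline X_p(y)|^n\le C_n\,e^{-\gamma ph/2}(1+|x|+|y|)^{n+1}. \tag{8}$$

### 4.1 Ergodicity of the schemes

**Proposition 4.1** *The scheme has a unique invariant probability measure $\mu^h$. For every $x$ and every $f\in\mathcal C_p^\infty$,*

$$\lim_{N\to\infty}\frac1N\sum_{p=1}^Nf(\overline X_p(x))=\int f\,d\mu^h\quad a.s.$$

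*If (4) holds, the limit is $\int f\,d\mu+O(h^2)$.*

**Proof.** The chain is Feller and has bounded moments. It therefore has an invariant law whose moments are bounded uniformly in $h$. By (8) the invariant law is unique, hence ergodic. Let $Y\sim\mu^h$ be independent of the noise. By (8), $\sum_p|f(\overline X_p(x))-f(\overline X_p(Y))|<\infty$ almost surely, and Birkhoff's theorem gives the limit.

For the order we argue as in [12]. Integrating (4) against $\mu^h$ gives $\int Lg\,d\mu^h=O(h)$ for all $g\in\mathcal C_p^\infty$. Applying this to $Lg$ and using (4) again gives $\int Lg\,d\mu^h=O(h^2)$. By [15, Theorem 3.4 and the Remark after it], $Ef(X_t(x))-\int f\,d\mu$ and all its derivatives in $x$ decay exponentially in $t$, with polynomial weights. Integrating in $t$ shows that $f-\int f\,d\mu=Lg$ for some $g\in\mathcal C_p^\infty$. $\square$

### 4.2 Computation without random numbers

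Suppose that $F$ takes finitely many values $F^{(i)}$, with probabilities $\pi_i>0$. This is the case with the three-point law of [15]. A sequence $(i_p)$ is *normal* if each word $j_1\dots j_n$ occurs in it with frequency $\pi_{j_1}\cdots\pi_{j_n}$.

**Proposition 4.2** *For every normal sequence, every $x_0$ and every continuous $f$, the points $x_p=F^{(i_p)}(x_{p-1})$ satisfy $\frac1N\sum_{p\le N}f(x_p)\to\int f\,d\mu^h$.*

**Proof.** We have $|F^{(i)}(x)|\le(1-\beta h/2)|x|+C$. So a large closed ball $B$, centred at $0$ and containing $x_0$, is mapped into itself by all the $F^{(i)}$. Let $\eta>0$. By (7), for $n$ large, the oscillation of $f$ on $\overline X_n(B)$ exceeds $\eta$ with probability at most $\eta$. Hence, outside a set of indices $p$ of density at most $\eta$,

$$\big|f(x_p)-f\big(F^{(i_p)}\circ\dots\circ F^{(i_{p-n+1})}(0)\big)\big|\le\eta.$$

By normality, the averages of the second term tend to $Ef(\overline X_n(0))$. Let $n\to\infty$, then $\eta\to0$. $\square$

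Arguments of this kind are used in [3] for chains which are assumed to contract.

### 4.3 Pathwise error in long time

**Proposition 4.3** *The Euler scheme built on the Brownian increments of (3) satisfies $\sup_pE|X_{ph}(x)-\overline X_p(x)|^q\le C(x)\,h^{q/2}$.*

**Proof.** Let $n=\lceil1/h\rceil$. For $in\le p$, let $Y_i$ be the value at time $ph$ of the solution of (3) restarted from $\overline X_{in}(x)$ at time $inh$. Over at most $n$ steps, the Euler error is $O(\sqrt h)$ in $L^2$, uniformly in $i$ by the moment bounds. Apply (7) to the flow after time $(i+1)nh$. This gives

$$E|Y_{i+1}-Y_i|^q\le C(x)\,h^{q/2}e^{-\gamma(p-in)h}.$$

The last $Y_i$ is within $O(\sqrt h)$ of $\overline X_p(x)$ in $L^2$. Since $|\cdot|^q$ is subadditive, it remains to sum. $\square$

### 4.4 Choice of N

The number of steps is governed by $V^h(f)=\lim_N Nh\operatorname{Var}\big(\frac1N\sum_{p\le N}f(\overline X_p)\big)$, computed in the stationary regime. Let $Y,Y'$ be independent with law $\mu^h$, and run both with the same independent noise. Put $\Delta_p=f(\overline X_p(Y))-f(\overline X_p(Y'))$. Then $E\Delta_0\Delta_p$ is twice the autocovariance of $f$ at lag $p$. Therefore

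$$V^h(f)=E\Big[h\,\Delta_0\Big(\tfrac12\Delta_0+\sum_{p\ge1}\Delta_p\Big)\Big].$$

For $f\in\mathcal C_p^\infty$, (8) shows that the variable in brackets has moments of all orders, bounded uniformly in $h$. Stopping the sum at time $t$ changes it by an amount exponentially small in $t$ in $L^2$. Thus $V^h(f)$ can be estimated without solving a Poisson equation, and the variance of the estimator does not grow with the horizon. Estimating this quantity with coupled chains is an idea of Douc, Jacob, Lee and Vats [4]. Here the coupling simply consists in reusing the random numbers.

## 5 Proof of Theorem 3.1

We let the amplitude and frequency of $w$ depend on the position. We then build a Lyapunov function for two nearby solutions.

### 5.1 The field

Let $\Lambda_0$ be a large number, fixed at the end. Choose a smooth function $\Lambda\ge\Lambda_0$ such that:

- $\Lambda(x)$ bounds $b,\ \sigma,\ a,\ \sigma^*a^{-1},\ 1/a^j_j$ and their first two derivatives at $x$;
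- the first two derivatives of $1/\Lambda$ are bounded by $1$.

It suffices to take for $1/\Lambda$ a locally finite sum of bump functions with small positive coefficients.

Then $D\Lambda=O(\Lambda^2)$ and $D^2\Lambda=O(\Lambda^3)$, and $\Lambda$ varies by a factor at most $2$ within distance $1/(2\Lambda(x))$ of $x$. In this Section, constants depend neither on $x$ nor on $\Lambda_0$.

Let $\psi\ge0$ be smooth and supported in $(-1,1)$, with $\sum_{m\in\mathbb Z}\psi(\cdot-m)=1$. Put $\psi_m=\psi(\log_2\Lambda-m)$ and

$$w^j(x)=-\sum_m2^{-4m}\psi_m(x)\,\chi(2^{7m}x^j),\qquad g(x,s)=\sum_m2^{3m}\psi_m(x)\,\chi'(2^{7m}s).$$

Write $g_j(x)=g(x,x^j)$. By (2), $x\cdot w(x)<0$ for $x\neq0$. Each derivative of $\psi_m$ costs a factor $O(\Lambda)$, so

$$w=O(\Lambda^{-4}),\quad g_j=O(\Lambda^3),\quad Dw=-\operatorname{diag}(g_j)+O(1),\quad D^2w=O(\Lambda^{10}).$$

It follows that $z=O(\Lambda^{-3})$ and $Dz=O(\Lambda^4)$. Since $\hat\sigma$ depends on $z$ through $zz^*$, we get $D\hat\sigma=O(\Lambda^2)$.

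Let $\mathcal L$ be the generator of the pair $(X_t(x),\,X_t(y)-X_t(x))$, in variables $(x,v)$. On the region $0<|v|\le\Lambda(x)^{-10}$, the equation of $v$ has

$$\text{drift }O(\Lambda|v|),\quad\text{first $r$ columns }O(\Lambda^2|v|),\quad\text{last column }-\operatorname{diag}(g_j)\,v+O(|v|). \tag{9}$$

### 5.2 The Lyapunov function

**First step: the dependence on $v$.** For $0<\delta<1$, put

$$\Psi(v)=\sum_j\big(v_j^2+\delta^2|v|^2\big)^{1/4},\qquad m_j(v)=\tfrac18\,v_j^2\,|v|^{-3/2}.$$

Let $|v|=1$ and $\Gamma=\operatorname{diag}(\Gamma_j)$. Consider the second derivative of the $j$-th term of $\Psi$ in the direction $\Gamma v$. It is always $O\big(|\Gamma|^2(v_j^2+\delta^2)^{1/4}\big)$, hence $O(\delta^{1/4}|\Gamma|^2)$ if $|v_j|\le\sqrt\delta$. If $|v_j|>\sqrt\delta$, it equals $-\frac14\Gamma_j^2|v_j|^{1/2}+O(\delta|\Gamma|^2)$. Using $|v_j|^{1/2}\ge v_j^2$, homogeneity and (9), we obtain

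$$\mathcal L\Psi\le-\sum_jg_j^2\,m_j+\big(C\delta^{1/4}\Lambda^6+C_\delta\Lambda^4\big)|v|^{1/2}, \tag{10}$$

where $C$ does not depend on $\delta$.

**Second step: a corrector.** The functions $g_j$ have zeros, so we replace $g_j^2$ by a local average. Let $\omega$ be a smooth, even, compactly supported probability density, positive on $[-10,10]$. Let $\Omega$ be the compactly supported solution of $\Omega''=\delta_0-\omega$. With $\kappa=(\Lambda(x)/2)^7$, set

$$H(x,s)=\kappa^{-2}\int g(x,s-t/\kappa)^2\,\Omega(t)\,dt.$$

Then $\partial_x^i\partial_s^lH=O(\Lambda^{-8+i+7l})$ for $i+l\le2$, and

$$\partial_s^2H=g(x,s)^2-\int g(x,s-t/\kappa)^2\,\omega(t)\,dt.$$

The last integral is at least $c\Lambda^6$. Indeed, let $m=\lfloor\log_2\Lambda(x)\rfloor$, so that $\psi_m(x)+\psi_{m+1}(x)=1$ and $1\le2^{7m}/\kappa\le2^7$. As $t$ runs through $[-10,10]$, the variable $u=2^{7m}(s-t/\kappa)$ covers an interval of length $2\pi$ outside $(-1,1)$. There

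$$g=2^{3m}\big(\psi_m\cos u+8\psi_{m+1}\cos(2^7u)\big),$$

and the two cosines are orthogonal.

Hence $H_j(x)=2H(x,x^j)/a^j_j(x)$ satisfies

$$H_j=O(\Lambda^{-7}),\qquad DH_j=O(1),\qquad LH_j\le g_j^2-c\Lambda^6+O(\Lambda^2).$$

By (9), the terms of $\mathcal L(H_jm_j)$ in which $m_j$ is differentiated are $O(\Lambda^4|v|^{1/2})$. Therefore

$$\mathcal L(H_jm_j)\le(g_j^2-c\Lambda^6)\,m_j+C\Lambda^4|v|^{1/2}. \tag{11}$$

**Third step: the weight.** Add (10) and the inequalities (11). The terms $g_j^2m_j$ cancel, and $\sum_jm_j=|v|^{1/2}/8$. Fix $\delta$ so that $C\delta^{1/4}\le c/16$, and define

$$G(x,v)=\Lambda(x)^5\Big(\Psi(v)+\sum_jH_j(x)\,m_j(v)\Big),\qquad G(x,0)=0.$$

For $\Lambda_0$ large, $\frac12\Lambda^5|v|^{1/2}\le G\le C\Lambda^5|v|^{1/2}$. In particular, $G\le\frac12$ implies $|v|\le\Lambda^{-10}$.

The weight $\Lambda^5$ adds two terms to $\mathcal LG$. The one containing $L(\Lambda^5)$ is $O(\Lambda^3)G$. The cross variation is $O(\Lambda^5)G$, because $|\sigma^w|\,|D\log\Lambda|=O(\Lambda^2)$ and the columns in (9) are $O(\Lambda^3|v|)$. So, once $\Lambda_0$ is large enough,

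$$\mathcal LG\le(-c'\Lambda^6+C\Lambda^5)\,G\le-KG\qquad\text{on }\{0<G\le\tfrac12\}. \tag{12}$$

### 5.3 End of the proof

Let $\pi(x,y)$ be the probability of the event in (5). By (12), $e^{Kt}G$, stopped when $G$ reaches $\frac12$, is a nonnegative supermartingale. If $G<\frac14$ at time $0$, then with probability at least $\frac12$ it is never stopped. In that case it is almost surely bounded, so $|X_t(x)-X_t(y)|=O(e^{-2Kt})$. Hence $\pi\ge\frac12$ on the open set $\{G<\frac14\}$, which contains $(0,0)$.

By Lemma 2.1, every pair enters this set with positive probability. That probability is lower semicontinuous in $(x,y)$. So $\pi$ is bounded below by a positive constant on each compact set.

Take a closed ball $B$ with $\mu(B)>\frac12$. By the ergodic theorem, each of the two solutions spends more than half of its time in $B$. Thus the first time $T_n\ge n$ at which both are in $B$ is finite. By the strong Markov property and Lévy's zero–one law, $\pi(X_{T_n}(x),X_{T_n}(y))$ converges to the indicator of the event in (5). This sequence stays away from $0$, so the event has probability one. $\square$

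## 6 Proof of Theorem 3.2

**Preliminaries**

Put $\theta=\sqrt q$, $\lambda=\varepsilon k\ge1/\varepsilon$ and $g_j(x)=-\lambda\chi'(kx^j)$. For small $\varepsilon$, (H1) and (H2) show that $\sigma^w$ is well defined and satisfies (H1). Moreover

$$Dw=\operatorname{diag}(g_j),\qquad|D\hat\sigma|\le C(1+\varepsilon^2k)\le C\varepsilon\lambda. \tag{13}$$

Let $y_p(x)$ be defined by $y_0=x$ and $y_{p+1}=y_p+hb(y_p)$. For small $h$, (H3) gives $|y_p(x)|\le e^{-\beta ph/2}|x|+C$.

**Plan of the proof**

Lemma 6.1 shows that tangent vectors contract. Lemma 6.2 shows that large sets return to a fixed ball, and that this ball collapses with positive probability. We then combine these facts as in the weak Harris theorem of [9], applied to sets instead of pairs of points.

### 6.1 First Lemma

**Lemma 6.1** *If $\varepsilon$ is small enough and $k\ge\varepsilon^{-2}$, there are integers $n=n(h)$, with $nh$ tending to a positive limit, such that for small $h$*

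$$\sup_xE\,|D\overline X_n(x)|^\theta\le\tfrac12,$$

*where $|\cdot|$ is the operator norm.*

**Proof.** Here $c$ and $C$ depend neither on $\varepsilon,k,x$ nor on the scheme. The symbol $o(1)$ refers to $h\to0$ with $\varepsilon,k$ fixed, and is uniform in $x$.

*First step: the scheme does not stay near the zeros of $g_j$.* Let $0<t_0<1$ and $m=\lfloor t_0/(k^2h)\rfloor$. Write

$$\overline X_p=y_p+M_p+e_p,\qquad M_p=\sqrt h\sum_{i<p}\sigma^w(\overline X_i)\,U_{i+1}.$$

For $p\le m$, admissibility gives $\|h\sum_{i<p}R_{i+1}(\overline X_i)\|_2=o(1)$. Since $b$ is Lipschitz, Gronwall's lemma gives $\|e_p\|_2\le C(ph)^{3/2}+o(1)$.

Let $m/2\le p\le m$ and $Z=kM_p^j$. This variable is centred, and $EZ^2\ge\alpha t_0/3$ by (H2). Rosenthal's inequality for martingales gives $EZ^4\le Ct_0^2+o(1)$. Expand $\chi'$ at $s=ky_p^j$ and use (2):

$$\|\chi'(k\overline X_p^j)\|_2\ge\|\chi'(s)+\chi''(s)Z\|_2-Ct_0-o(1)\ge c\sqrt{t_0}-Ct_0-o(1).$$

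Fix $t_0$ so that $c\sqrt{t_0}>2Ct_0$. Then $Q=h\sum_{p<m}g_j(\overline X_p)^2$ satisfies

$$Q\le C\varepsilon^2,\qquad EQ\ge c\varepsilon^2. \tag{14}$$

*Second step: the diagonal part.* Put

$$\mathcal E_p^j=\prod_{i<p}\big(1+\sqrt h\,g_j(\overline X_i)\,U_{i+1}^{r+1}\big).$$

For real $u$, we have $|1+u|^\theta\le1+\theta u-\frac12\theta(1-\theta)u^2+C|u|^3$. With $c_\theta=\theta(1-\theta)/4$ and $h$ small, successive conditioning gives $E\big[|\mathcal E^j_m|^\theta e^{c_\theta Q}\big]\le1$.

Also $\|\mathcal E_m^j-1\|_2\le C\varepsilon$ and $|\mathcal E^j_m|^\theta\ge1-|\mathcal E^j_m-1|^\theta$. By (14), for $\varepsilon$ small,

$$E|\mathcal E_m^j|^\theta\le1-c_\theta E\big[Q\,|\mathcal E_m^j|^\theta\big]\le1-c\varepsilon^2+C\varepsilon^{2+\theta}\le1-c'\varepsilon^2.$$

Let $T\ge1$ and $n=m\lceil T/\varepsilon^2\rceil$. The bound is uniform in $x$, so the Markov property gives $E|\mathcal E_n^j|^\theta\le e^{-c'T}$.

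*Third step: the remainder.* Put $J_p=D\overline X_p(x)$ and $S_p=J_p-\operatorname{diag}(\mathcal E_p^j)$. With all coefficients evaluated at $\overline X_p$,

$$S_{p+1}=\big(I+\sqrt h\,U^{r+1}_{p+1}Dw\big)S_p+\Big(\sqrt h\sum_{i\le r}U^i_{p+1}D\hat\sigma_i+h\,Db+h\,DR_{p+1}\Big)J_p.$$

Since $\lambda^2nh\le2T$, we have $E|J_p|^2+E|S_p|^2\le C_T$ for $p\le n$ and $h$ small. By (13),

$$E|S_{p+1}|^2\le(1+C\lambda^2h)\,E|S_p|^2+C_T\,h\,(\varepsilon^2\lambda^2+\lambda^{-2})+h\,o(1).$$

Hence $E|S_n|^2\le C_T\varepsilon^2+o(1)$, and

$$E|J_n|^\theta\le d\,e^{-c'T}+C_T\,\varepsilon^\theta+o(1).$$

Choose $T$ large, then $\varepsilon_0$ small, and finally $h$ small. $\square$

From now on $\varepsilon$, $k$ and the scheme are fixed, and constants may depend on them.

### 6.2 Second Lemma

**Lemma 6.2** *Let $t>0$ and $\nu\ge1$. There is $C$ such that, for small $h$ and $ph\le t$:*

*(a) $\ \big\|\sup_{|y-x|\le1}\big(|D\overline X_p(y)|+|D^2\overline X_p(y)|\big)\big\|_\nu\le C$ for all $x$;*

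*(b) $\ \big\|\,|\overline X_p(A)|\,\big\|_\nu\le(e^{-\beta ph/2}+\frac18)\,|A|+C$ for all compact sets $A$.*

*Moreover:*

*(c) for every closed ball $B$ and $\eta>0$, $\ \liminf P(\operatorname{diam}\overline X_p(B)<\eta)>0$ as $h\to0$ and $ph\to t$.*

**Proof.** By the Burkholder and Gronwall inequalities, all moments of $D^i\overline X_p(x)$, $1\le i\le3$, are bounded uniformly in $x$ and $h$. The same holds for $\overline X_p(x)-y_p(x)$, because $\sigma^w$ is bounded and $b$ is Lipschitz. The Sobolev imbedding on unit balls gives (a).

The derivative $Dy_p$ is bounded too. Covering $A$ by $C(1+|A|)^d$ unit balls, we get, for every $n$,

$$E\sup_A|\overline X_p-y_p|^n\le C_n(1+|A|)^d.$$

For $n\ge\max(\nu,2d)$, the $L^\nu$ norm of this supremum is at most $C(1+|A|)^{1/2}\le\frac18|A|+C$. This proves (b).

For finitely many starting points, the scheme converges in law to (3), by the diffusion approximation theorem [14, Section 11.2]. By (a), $\overline X_p$ converges in law to $X_t$ in $\mathcal C(B,\mathbb R^d)$. So it suffices to prove that $P(\operatorname{diam}X_t(B)<\eta)>0$.

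There is $C_1>\eta$ such that, for every $s\le t$, the flow from time $s$ to time $t$ is $C_1$-Lipschitz on the unit ball with probability at least $\frac12$. For small $s$, Lemma 2.1 gives $P(|X_s(B)|<\eta/(2C_1))>0$. These two events are independent, and (c) follows. $\square$

### 6.3 End of the proof

Let $\Phi=\overline X_{ln}$, where $n$ comes from Lemma 6.1. Fix $l\ge2$ so that $e^{-\beta lnh/2}\le\frac18$ for small $h$. By the Markov property, $E|D\Phi(x)|^\theta\le\frac14$ for all $x$.

Put $\nu=1/(1-\theta)$ and $d_\delta(A)=\min(1,\operatorname{diam}A/\delta)$. We need three inequalities.

If $\operatorname{diam}A<\delta\le1$ and $x\in A$, then

$$\operatorname{diam}\Phi(A)\le\Big(|D\Phi(x)|+\delta\sup_{|y-x|\le1}|D^2\Phi(y)|\Big)\operatorname{diam}A.$$

By (a), we can fix $\delta$ so that

$$E\,d_\delta(\Phi(A))^\theta\le\tfrac12\,d_\delta(A)^\theta\qquad\text{if }\operatorname{diam}A<\delta. \tag{15}$$

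By (b), there is $C_0>0$ such that

$$E|\Phi(A)|^\nu\le\tfrac14|A|^\nu+C_0. \tag{16}$$

By (c), there is $c_0\in(0,\frac12]$ such that, for small $h$,

$$E\,d_\delta(\Phi(A))^\theta\le1-c_0\qquad\text{if }|A|^\nu\le4C_0. \tag{17}$$

For $\tau>0$, define $\mathcal G(A)=d_\delta(A)^q\,(1+\tau|A|^\nu)^{1-\theta}$. Since $q=\theta^2$, Hölder's inequality gives

$$E\,\mathcal G(\Phi(A))\le\big(E\,d_\delta(\Phi(A))^\theta\big)^\theta\,\big(1+\tau E|\Phi(A)|^\nu\big)^{1-\theta}.$$

If $\operatorname{diam}A<\delta$ or $|A|^\nu\le4C_0$, then (15)–(17) bound the right side by

$$(1-c_0)^\theta(1+\tau C_0)^{1-\theta}\,\mathcal G(A).$$

In the remaining case, $d_\delta(A)=1$ and $E|\Phi(A)|^\nu\le\frac12|A|^\nu$. The right side is then at most

$$\Big(\frac{1+2\tau C_0}{1+4\tau C_0}\Big)^{1-\theta}\mathcal G(A).$$

For $\tau$ small, both factors are less than $1$, and neither depends on $h$. So $E\,\mathcal G(\overline X_p(A))$ decays geometrically along the multiples of $ln$. By (a), (b) and the same Hölder inequality, an incomplete block costs a bounded factor. Finally, since $\operatorname{diam}A\le2|A|$,

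$$c\,(\operatorname{diam}A)^q\le\mathcal G(A)\le C(1+|A|)(\operatorname{diam}A)^q.$$

This proves (7).

For the flow, apply (7) to the Euler scheme with Brownian increments and to a finite set $A$. Let $h\to0$ and use Fatou's lemma. Monotone convergence and the continuity of the flow extend the result to compact sets. $\square$

## 7 Proof of Theorem 3.3

### 7.1 Two Brownian motions do not suffice in the plane

We take $a=\rho I$ and $b=\frac12\rho\nabla\varphi$. The measure $\mu$ is then proportional to $e^\varphi\rho^{-1}dx$. By Proposition 2.2, it is enough to make

$$\mathcal I=\int\ell\,e^\varphi\rho^{-1}\,dx$$

positive. We use two repelling centres to outweigh the attraction from infinity.

Let $\eta$ be smooth and nondecreasing, equal to $-1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Let $M,S>0$ and $x_\pm=(\pm2,0)$.

1. On the annuli $e^{-S}\le|x-x_\pm|\le1$, put $s=\log|x-x_\pm|$, $\rho=|x-x_\pm|^2$ and $\varphi=M\eta(s/S)$. Then $b=\frac12\varphi'(s)(x-x_\pm)$. The matrix $Db$ is symmetric, with eigenvalues $\frac12\varphi'$ and $\frac12(\varphi'+\varphi'')$. Also $\rho^{-1}dx$ is $ds$ times the angular measure. So each annulus contributes at least
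$$\pi\int(\varphi'-|\varphi''|)\,e^\varphi\,ds\ge\pi(1-e^{-M})-CM/S.$$

2. On the annulus $4\le|x|\le R=4e^S$, put $s=\log(|x|/4)$, $\rho=|x|^2$ and $\varphi=M\eta(-s/S)$. The same computation gives a contribution of at least $-\pi-CM/S$.

3. In the rest of the disc $|x|\le R$, extend $\varphi$ as a locally constant function, and $\rho$ as any smooth positive function. There $b=0$, and the contribution is $0$.

4. For $|x|\ge R$, put $\rho=R^2\bar\rho(x/R)$ and $\varphi=-M-\bar\varphi(x/R)$. Here $\bar\rho>0$ and $\bar\varphi$ are fixed smooth functions. Near the unit circle, $\bar\rho=|x|^2$ and $\bar\varphi=0$. For $|x|\ge2$, $\bar\rho=1$ and $\bar\varphi=|x|^2$. By scaling, the contribution is $e^{-M}$ times a fixed constant.

For $|x|\ge2R$, $\rho$ is constant and $b(x)=-x$, so (H1)–(H3) hold. Altogether

$$\mathcal I\ge\pi-Ce^{-M}-CM/S.$$

This is positive if we choose $M$ large and then $S$ large. $\square$

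### 7.2 Exponents larger than one

The operator $-\frac12\partial^2-x\partial$ is conjugate to the harmonic oscillator $-\frac12\partial^2+\frac12(x^2+1)$, whose lowest eigenvalue is $1$. So, for $R$ large, its principal Dirichlet eigenvalue $\lambda_R$ on $(-R,R)$ is less than $q$. Let $\phi>0$ be the eigenfunction.

Take $a=1$ and a smooth drift with $b(x)=x$ for $|x|\le R$ and $b(x)=-x$ for $|x|\ge2R$. Let $\tilde\sigma$ be a root satisfying (H1), and put $J_t=DX_t(0)$. Since $|\tilde\sigma|=1$, we have $\tilde\sigma\cdot\tilde\sigma'=0$. Thus $X$ and $J$ have no cross variation.

By Itô's formula, the process $e^{(\lambda_R-q)t}\phi(X_t)J_t^q$ has relative drift $\frac12q(q-1)|\tilde\sigma'|^2\ge0$ until $X$ leaves $(-R,R)$. Stopped at that time, where it vanishes, it is a submartingale. Hence $EJ_t^q\ge c\,e^{(q-\lambda_R)t}$. On the other hand, (7) with $A=\{0,y\}$, $y\to0$, and Fatou's lemma would give $EJ_t^q\le Ce^{-\gamma t}$. $\square$

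## 8 Conclusion

For a smooth ergodic elliptic diffusion on $\mathbb R^d$, sensitivity to the initial condition can always be removed without changing the law of the process, at the price of one Brownian motion. Under (H1)–(H3), the admissible schemes of the modified system contract for small steps, whatever the law of their increments.

These results concern the modified system, and say nothing about the ergodicity of discrete schemes for the original $\sigma$. The step must resolve the oscillations of $w$: our proof needs at least $h\ll k^{-2}$. The constants in (7) are not explicit, and we have not tested the method numerically. The case $q=1$ of Theorem 3.2 and the extension to hypoelliptic systems remain open.
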